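# BUDGET-FEASIBLE PROCUREMENT OF LLM WORKFLOWS WHEN SERVICE TIERS CANNOT BE VERIFIED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that buys large language model (LLM) services sees noisy scores of the answers, but not the service tier that produced them. We show that this costs only square-root regret. We convert any mechanism with budget $B$ that is truthful in expectation for public qualities and verifiable tiers into a $T$-round mechanism for providers whose costs and qualities are private and who choose their tiers in secret. Payments are nonnegative and total at most $(1+\varepsilon)B$ in every round. With $n$ providers and teams of size at most $\ell$, the expected loss is $\tilde O(\ell n\varepsilon^{-3/2}\sqrt T)$ at every profile of undominated strategies, and the rate $\sqrt T$ is optimal. We then locate the sharp threshold for procuring complementary services. Consider an omniscient buyer who reaches each provider with probability $p$ and has a $\rho$ fraction of the platform's budget. If $p+\rho<1$, the platform can approach any value that this buyer's best fixed team attains with sufficiently high probability. If $p+\rho>1$, it cannot in general, even with verifiable tiers. We assume risk-neutral providers who know their own stationary tiers, per-provider feedback, deferred payment, and a team value that is monotone, convex and Lipschitz in its members' qualities. The value may depend arbitrarily on who is in the team.

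## 1 INTRODUCTION

An agentic application may send one request through a planner, a solver and a checker, each bought from a different provider. Each provider can run several tiers, which differ in model size or test-time compute. Anonymous (2027) pose the purchase of such tiers as a repeated auction with private cost vectors, unknown qualities and a hard budget in every round. Their mechanism is truthful within a single round, and its regret bound is conditional on an approximation oracle.

Two features of this market lie outside that formulation. First, the platform cannot see which tier was run. A provider paid for a strong tier can run a weak one, and the platform then learns from mislabeled data. Second, services are often complements, since a pipeline with a missing stage is worthless. Even with verifiable tiers, budget-feasible mechanisms have no constant approximation for such values (Singer, 2010).

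We show that repetition can replace verification, and that a sharply determined amount of competition overcomes complementarity. Under the assumptions of Section 2, our contributions are the following.

(1) We give SURETY, a reduction from unverifiable to verifiable tiers. It accepts any budget-feasible mechanism that is truthful in expectation, uses $1+\varepsilon$ times its budget, and loses $\tilde O(\ell n\varepsilon^{-3/2}\sqrt T)$. Providers may plan over the whole horizon. The guarantee holds at all undominated strategy profiles and needs no parametric quality model (Theorem 3).

(2) We prove that a loss of $\Omega(\sqrt T)$ is unavoidable, however many providers compete (Theorem 4).

(3) We give BONUS, a one-round mechanism for verifiable tiers, arbitrary valuations and vector costs. It pays every winner its bid and pays one winner a random bonus. It is exactly truthful in expectation and never exceeds the budget (Theorems 1 and 2).

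(4) We show that $p+\rho=1$ is the threshold for matching the high-probability value of an omniscient buyer with a random $p$ fraction of the providers and a $\rho$ fraction of the budget (Theorems 5 and 6). In a market $k$ times larger, the critical budget is thus $k/(k-1)$ times larger. The threshold is the same with and without verification.

**Related Work** *Budget feasibility.* Constant approximations are known for complement-free values (Singer, 2010; Bei et al., 2012; Anari et al., 2014; Han & Lu, 2026). For vector costs, Neogi et al. (2025) show that the unrestricted optimum is unattainable. They approximate a benchmark that discounts one seller, for XOS and subadditive values. These works take quality as public. Anagnostides et al. (2026) study the equilibria of budgeted payment rules for voluntary contributions.

*Hiring a team.* Truthful path auctions can overpay by a factor linear in the path length (Archer & Tardos, 2002; Elkind et al., 2004). Frugality theory compares such payments with an equilibrium benchmark (Karlin et al., 2005). We instead compare with a smaller market, following Bulow & Klemperer (1996). Random payments with the correct expectation appear in Babaioff et al. (2013). Our target selection adapts the consensus estimates of Goldberg & Hartline (2003).

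*Hidden actions.* Chen et al. (2026) study incentives in contextual bandit procurement, and Saig et al. (2026) study contracts for unverifiable AI services. Braverman et al. (2019) and Cao et al. (2025) obtain second-best guarantees when one strategic provider is chosen per round. SURETY builds on review periods (Radner, 1985) and performance-contingent transfers (Porter et al., 2008). The closest precedents net penalties over time to respect limited liability (Chassang, 2013; Chassang & Kapon, 2022; Collina et al., 2024). We also use rare random-price tests (Becker et al., 1964) to make incentives strict, in the spirit of Abreu & Matsushima (1992). To our knowledge, no earlier reduction covers arbitrary budget-feasible mechanisms with per-round payment limits and all undominated strategies.

## 2 PROBLEM FORMULATION

There are $n$ providers and $T$ rounds. Provider $i$ has a public, finite, nonempty set $G_i$ of *roles*, and $m=\sum_i|G_i|$. A *team* is a set of at most $\ell$ provider–role pairs with distinct providers. The platform employs one team in each round.

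**Private tiers.** For each role $g$, provider $i$ has a finite nonempty set $\Theta_{i,g}$ of tiers. Tier $\theta$ has a cost $c(\theta)\ge0$ and a reward distribution on $[0,1]$ with mean $\mu(\theta)$. These data are fixed over time. The provider knows them and the platform does not.

In each round, every team member secretly chooses a tier. Given the past and the current choices, its reward has that tier's distribution. Rewards of different members may be correlated. Each member's reward is seen by that member and by the platform.

**Objective.** A team $S$ whose chosen tiers have means $\mu\in[0,1]^S$ yields a known value $v(S;\mu)\in[0,\ell]$. The empty team yields zero. For each $S$, we assume that $v(S;\cdot)$ is nondecreasing, convex and 1-Lipschitz in the $\ell_1$ norm. The dependence on $S$ is unrestricted.

One example is the additive value $\sum_i\mu_i$. Another equals $(1-\sum_i(1-\mu_i))^+$ when $S$ is a complete pipeline and zero otherwise. This is the pipeline's guaranteed success probability under arbitrarily correlated errors. With i.i.d. requests, a role can also specify which requests its holder serves, so a team can encode a routing policy. Our bounds are logarithmic in the number of roles.

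**Payments and incentives.** Payments are nonnegative, and their total is capped in every round. Unlike Anonymous (2027), we allow work to be paid for in later rounds, and we require individual rationality in expectation over the horizon.

A provider maximizes its expected total payment minus cost. Its strategy specifies both its bids and its tier choices. A strategy is *$x$-dominant* if no deviation gains more than $x$ against any strategies of the others. It is *undominated* if no other strategy is always at least as good and sometimes better.

**Design goal.** For $R\subseteq[n]$, let $\mathrm{OPT}(R,x)$ be the largest one-round value of a team from $R$ whose tiers cost at most $x$ in total. Let $R_p$ contain each provider independently with probability $p\in(0,1)$. A platform with per-round budget $B$ aims to match $\mathrm{OPT}(R_p,\rho B)$ on average over the rounds.

## 3 OFFLINE BENCHMARK MECHANISM

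This section treats one round with verifiable service. Each provider has a finite set of *offers* and a private cost for each. A team consists of offers from distinct providers and has an arbitrary public value $v(S)\ge0$, with $v(\varnothing)=0$.

A *base mechanism with budget $B$* maps bids $b\ge0$ to a random team and payments, subject to two requirements:

- In every realization, winners receive at least their bids, losers receive nothing, and the total is at most $B$.
- Bidding its true cost vector maximizes each provider's expected utility, whatever the others bid.

Write $b(S)$ for the total bid of $S$. Let $\mathrm{OPT}_b(R,x)$ be the largest value of a team from $R$ with $b(S)\le x$.

> **Algorithm 1** BONUS
>
> **Require:** bids $b$, budget $B$, target $V>0$
> 1. Draw $Z_1,\dots,Z_n$ independently and uniformly from $[0,B]$.
> 2. Give each team with $v(S)\ge V$ the price $\pi(S)=b(S)+\max_{i\in S}Z_i$.
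> 3. Hire a team of least price if that price is at most $B$. Otherwise hire nobody.
> 4. Pay each member its bid. Also pay $Z_i$ to the member $i$ with the largest draw.

Ties follow a fixed order. Step 3 needs $n$ cheapest-team computations, one for each value of the largest draw.

The next variant needs no target. Suppose $v\le1$ and fix $\eta\in(0,1)$. Put $J=\lceil3/\eta\rceil$ and $\kappa=-\ln(1-p)$. For $j\in[J]$, define
$$L_j=-\ln\Pr\big[\mathrm{OPT}_b(R_p,(1-p)B)<j/J\big].$$
Let $L_j^{-i}$ be the same quantity with provider $i$ deleted.

> **Algorithm 2** BONUS-C
>
> **Require:** bids $b$, budget $B$, parameters $p,\eta$
> 1. Draw $y$ uniformly from $[\ln J,\ \ln J+2\kappa J^2]$.
> 2. Call $i$ *cleared* if $y\notin[L_j^{-i},L_j^{-i}+\kappa]$ for every $j$.
> 3. Let $j^*$ be the largest $j$ with $L_j\ge y$. If there is none, hire nobody.
> 4. Run BONUS with target $j^*/J$, but hire and pay only its cleared winners.

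### 3.1 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1.** *BONUS is a base mechanism with budget $B$. For all bids $b$ and all $p\in(0,1)$, it hires a team of value at least $V$ with probability at least $\Pr[\mathrm{OPT}_b(R_p,(1-p)B)\ge V]$.*

**Theorem 2.** *Suppose $v\le1$, and let $\delta(p,\eta)=(1-p)^{2J^2}/J$. BONUS-C is a base mechanism with budget $B$. Its expected value is at least $V-\eta$ for every $V$ such that $\Pr[\mathrm{OPT}_b(R_p,(1-p)B)\ge V]\ge1-\delta(p,\eta)$.*

## 4 ONLINE MECHANISM

### 4.1 SURETY Mechanism

**Promises as offers.** Since tiers are invisible, the platform auctions promises. An offer of provider $i$ is a triple $(i,g,q)$ with $g\in G_i$ and $q\in\{0,1/T,\dots,1\}$. A team of offers is valued at its promised qualities, as $v(S;q)$. Let $\mathcal M$ be any base mechanism with budget $B$ for these offers.

**Epochs and blocks.** Fix $\varepsilon\in(0,1]$ and set
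$$\gamma=\frac\varepsilon4,\quad \beta=(1+\gamma)B,\quad \zeta=\frac B{nT},\quad \nu=(2mT)^{-8},\quad \lambda=\ln\frac4\nu,\quad N=\Big\lceil\frac{1152\,n^2\lambda}{\varepsilon^2}\Big\rceil .$$
When $r\ge N/\gamma$ rounds remain, the next epoch consists of $N$ blocks of $\tau=\lfloor\gamma r/N\rfloor$ rounds each. When fewer remain, the platform stops hiring.

**Fines and credits.** For an epoch with block length $\tau$, put
$$\Lambda=B\sqrt\tau,\qquad \sigma=1+\sqrt{\tau\lambda},\qquad D=\gamma BN\tau/n .$$
A member who promises $q$ and produces total reward $s$ in a block is fined $\Lambda(q\tau-\sigma-s)^+$. Every provider starts the epoch with a credit $D$, funded by the platform. Fines are only deducted from what the platform owes.

> **Algorithm 3** SURETY$(\mathcal M,\varepsilon)$
> 1. Before round 1, collect a sealed bid in $[0,\beta]$ for every offer and epoch.
> 2. Independently for each block, determine a team and per-round wages:
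>    - With probability $1-T^{-2}$, run $\mathcal M$ on the epoch's bids.
>    - Otherwise run a *test*. Draw a uniform offer and a uniform wage in $[0,\beta]$, and hire that offer alone if the wage is at least its bid.
> 3. Announce the resulting schedule and employ each team throughout its block.
> 4. After each epoch, owe each provider $(D+\text{wages}-\text{fines})^+$, using its totals for that epoch.
> 5. In each round, pay outstanding amounts up to a total of $(1+\varepsilon)B$.

**Honest play.** For a given epoch and offer $a=(i,g,q)$, define
$$\Phi_\tau(s)=\Lambda(q\tau-\sigma-s)^+,\qquad \Phi_j(s)=\min_{\theta\in\Theta_{i,g}}\big\{c(\theta)+\mathbb E_\theta\,\Phi_{j+1}(s+\xi)\big\},\tag{1}$$
where $\xi$ is the reward of tier $\theta$. Then $C(a)=\Phi_0(0)/\tau$ is the least expected per-round expense of holding the offer, fines included.

The *honest* strategy bids $\bar C(a)=\min\{C(a),\beta\}$ and chooses tiers that attain the minima in Eq. (1). Call a strategy *admissible* if it is honest or undominated.

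### 4.2 Theoretical Analysis

The positive part in Step 4 is the main difficulty. A provider could underbid, work when the schedule is favorable, and abandon its account otherwise. The next lemma shows that admissible strategies do not do this.

**Lemma 1.** *In SURETY:*

*(a) Honest play is $B/T$-dominant and has nonnegative expected utility.*

*(b) Every bid of an admissible strategy is within $\zeta$ of the honest bid.*

*(c) Condition on a schedule without tests. Almost surely, an admissible provider's expected fines in each epoch are at most its wages in that epoch plus $D$.*

Let $c^*(i,g,q)=\min\{c(\theta):\theta\in\Theta_{i,g},\ \mu(\theta)\ge q-1/T\}$, with $\min\varnothing=\infty$. This is the cost of keeping the promise when tiers are verifiable, up to rounding. Let $\mathrm{Val}(\mathcal M)$ be the infimum of the expected value of $\mathcal M$ over all bids $b\le c^*+2\zeta$. Thus any guarantee of $\mathcal M$ against a benchmark that is nonincreasing in costs bounds $\mathrm{Val}(\mathcal M)$ from below, with the benchmark evaluated at $c^*+2\zeta$.

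**Theorem 3.** *SURETY makes nonnegative payments totaling at most $(1+\varepsilon)B$ per round, and it pays everything it owes by round $T$. At every admissible profile, its expected total value is at least*
$$T\cdot\mathrm{Val}(\mathcal M)-O\big(\ell n\,\varepsilon^{-3/2}\sqrt T\,\log(2mT)\big).$$

For example, take $\ell=1$ and the following rule, adapted from Neogi et al. (2025). Score each provider by its most valuable offer with bid at most $B$. The top scorer is paid $B$ for its cheapest offer that would still win. Theorem 3 then gives $\tilde O(n\varepsilon^{-3/2}\sqrt T)$ regret against the second-best provider, where each provider is rated by its best tier of cost at most $B-2\zeta$.

The dependence on $T$ cannot be improved.

**Theorem 4.** *For all $n$ and $T$, there is a market of $n$ identical providers with $\ell=1$ and $v(S;\mu)=\mu$, whose best tier costs $B/2$, with the following property. Consider any mechanism with nonnegative payments totaling at most $2BT$, and any profile at which no provider can gain more than $BT/(8n)$ by deviating. The expected total value is at least $\sqrt T/128$ below that of always running the best tier.*

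Combining the two mechanisms gives our guarantee for general workflows.

**Theorem 5.** *Suppose $v\le1$, $p,\rho\in(0,1)$ and $\omega=1-p-\rho>0$. Each guarantee below is met, at every admissible profile, by an instance of SURETY that pays at most $B$ per round. Here $\mathrm{Reg}=O(\ell n\,\omega^{-3/2}\sqrt T\log(2mT))$.*

*(a) Given a target $V>0$, the expected total value is at least $TV\Pr[\mathrm{OPT}(R_p,\rho B)\ge V]-\mathrm{Reg}$.*

*(b) Given $\eta\in(0,1)$ and no target, it is at least $T(V-\eta)-\mathrm{Reg}$ for every $V$ with $\Pr[\mathrm{OPT}(R_p,\rho B)\ge V]\ge1-\delta(p,\eta)$.*

The benchmark can equal the unrestricted optimum. Suppose each position in an optimal team of cost at most $\rho B$ has its own pool of $k$ interchangeable providers. Then $\mathrm{OPT}(R_p,\rho B)=\mathrm{OPT}([n],\rho B)$ with probability at least $1-\ell(1-p)^k$.

Finally, the condition on $p+\rho$ is sharp.

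**Theorem 6.** *For all $p,\rho,\eta,\delta\in(0,1)$, there is a market of disjoint pipelines with $v\le1$, public qualities and verifiable tiers, together with a finite set of cost profiles, such that each profile satisfies $\Pr[\mathrm{OPT}(R_p,\rho B)=1]\ge1-\delta$ and the following holds. Take any sequence of $T$-round mechanisms with nonnegative payments and expected total payment at most $BT$. Suppose that either*

*(i) providers play $o(T)$-dominant strategies, or*

*(ii) each mechanism is finite and is evaluated at its worst undominated profile.*

*Then for all large $T$, some cost profile in the set yields expected total value at most $\big(\frac{1-p}\rho+\eta\big)T$.*

When $p+\rho>1$, the fraction $(1-p)/\rho$ is below one. For small $\eta$, the conclusion of Theorem 5(b) then fails for every positive $\delta$.

## 5 CONCLUSION

For informed providers with stationary tiers, hidden service costs $\tilde\Theta(\sqrt T)$, given a small budget margin and deferred payment. Complementary workflows can be procured when $p+\rho<1$, and in general cannot when $p+\rho>1$. We have not settled the online boundary case $p+\rho=1$ or the optimal dependence on $n$. BONUS is truthful only in expectation, and we make no efficiency claim for BONUS-C. Providers who must learn their own qualities remain outside our results.

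## A PROOFS

### A.1 Proof of Theorem 1

**Payments.** Winners receive at least their bids. The total payment is the hired team's price, which is at most $B$.

**Truthfulness.** Treat hiring nobody as an option of price $B$. Fix provider $i$, all bids, and the draws $Z_{-i}$. Let $F(z)$ be the least price of an option when $Z_i=z$. At $z=B$, every team containing $i$ has price at least $B$. Hence $F(B)$ does not depend on $i$'s bids.

Each price is continuous and piecewise affine in $z$. Its slope is one where $i$ is the member with the largest draw, and zero elsewhere. Outside a finite set of $z$, the price of every minimizing option agrees with $F$ in a neighborhood of $z$. So $i$'s bonus equals $zF'(z)$ for almost every $z$. Integration by parts gives
$$\mathbb E[\text{bonus of }i]=\frac1B\int_0^B zF'(z)\,dz=F(B)-\mathbb E F(Z_i).$$

Let $S$ be the chosen option. Let $b_i(S)$ and $c_i(S)$ be $i$'s bid and true cost in it, both zero if $i\notin S$. The expected utility of $i$ is
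$$F(B)-\mathbb E\big[\pi(S)-b_i(S)+c_i(S)\big].$$
The bracket is the price of $S$ computed with $i$'s true costs. Truthful bidding minimizes it for every value of $Z_i$.

**Value.** The set $\{i:Z_i\le pB\}$ is distributed as $R_p$. Any team from this set with $v(S)\ge V$ and $b(S)\le(1-p)B$ has price at most $B$. □

### A.2 Proof of Theorem 2

Deleting $i$ cannot decrease a failure probability. Also, $i$ is absent from $R_p$ with probability $1-p$. Hence, for every bid of $i$,
$$L_j^{-i}\le L_j\le L_j^{-i}+\kappa.\tag{2}$$
These numbers are finite because $R_p$ can be empty.

Fix $y$. Whether $i$ is cleared does not depend on its bids. If it is not cleared, its utility is zero. If it is cleared, Eq. (2) shows that it cannot change $j^*$, so Theorem 1 gives truthfulness. Dropping winners only lowers the total payment.

By Eq. (2), everyone is cleared when $|y-L_j|>\kappa$ for all $j$. This fails with probability at most $2\kappa J/(2\kappa J^2)=1/J$.

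We may assume $V\ge1/J$. The hypothesis gives $L_{\lfloor JV\rfloor}\ge\ln J+2\kappa J^2\ge y$, so $j^*/J\ge V-1/J$. By Theorem 1, BONUS misses this target with probability at most $e^{-L_{j^*}}\le1/J$. The expected value is therefore at least $(V-1/J)(1-2/J)\ge V-\eta$. □

### A.3 Proof of Lemma 1

Assume there is at least one epoch, since otherwise the claims are trivial. Then $T\ge N/\gamma$, which gives $B+\zeta<\beta$. In every epoch $D\ge8B$. Put
$$H=4BT^2,\qquad \chi=TH\nu=\frac{B}{64m^8T^5}.$$
Fix a provider, its strategy, and arbitrary strategies of the others. We may condition on all bids.

**Accounting in one epoch.** Consider round $j\in\{0,\dots,\tau-1\}$ of a block in which the provider is hired. Suppose its accumulated reward is $s_j$ and it chooses $\theta$. Write
$$c(\theta)+\Phi_{j+1}(s_{j+1})-\Phi_j(s_j)=\big[c(\theta)+\mathbb E_\theta\Phi_{j+1}(s_j+\xi)-\Phi_j(s_j)\big]+\big[\Phi_{j+1}(s_{j+1})-\mathbb E_\theta\Phi_{j+1}(s_j+\xi)\big].$$
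The first bracket is nonnegative, and it is zero under honest tier choices. Given the schedule, the second bracket is a martingale difference. Its magnitude is at most $\Lambda$, because every $\Phi_j$ is $\Lambda$-Lipschitz by backward induction.

Let $A\ge0$ and $Y$ be the sums of the first and second brackets over the epoch. Let $a_k$ and $w_k$ be the provider's offer and wage in block $k$. If it is not hired, take $w_k=C(a_k)=\bar C(a_k)=0$. Telescoping gives
$$\text{costs}+\text{fines}=\tau\sum_kC(a_k)+A+Y.\tag{3}$$
Costs are nonnegative, so the provider's utility $U$ for the epoch satisfies
$$X\le U\le X^+,\qquad\text{where } X=D+\tau\sum_k\big(w_k-C(a_k)\big)-A-Y.\tag{4}$$

**Concentration.** The variables $w_k-\bar C(a_k)$ are i.i.d. and lie in $[-\beta,\beta]$, an interval of length at most $3B$. Let $u$ be their mean, and put $W=\tau\sum_k(w_k-\bar C(a_k)-u)$. The inequalities of Hoeffding and Azuma give
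$$\Pr[|W|>D/4]\le2e^{-\varepsilon^2N/(1152n^2)}\le\frac\nu2,\qquad \Pr[|Y|>D/4]\le2e^{-\varepsilon^2N/(512n^2)}\le\frac\nu2.\tag{5}$$
The second bound also holds conditionally on the schedule. Both variables have mean zero, and $|W|+|Y|\le H$ always.

**Part (a).** Let $u^*$ be the value of $u$ under the bids $\bar C$. Both $\mathcal M$ and the test are truthful and individually rational for the cost vector $\bar C$. Hence $u^*\ge\max\{u,0\}$.

Put $\Gamma=\min\{N\tau(u^*-u),D/2\}$. Since $C\ge\bar C$ and $A\ge0$, Eq. (4) gives
$$U\le\big(D+N\tau u^*-\Gamma+W-Y\big)^+.$$
The expression in parentheses is always at least $-H$. By Eq. (5), it is negative with probability at most $\nu$. Therefore
$$\mathbb EU\le D+N\tau u^*-\Gamma+H\nu.\tag{6}$$

An honest provider is almost surely never assigned an offer with $C>\beta$, and it has $A=0$. By Eq. (4), its expected utility in the epoch is at least $D+N\tau u^*\ge0$. There are at most $T$ epochs, so no deviation gains more than $\chi\le B/T$.

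**Part (b).** Suppose that in some epoch $|b(a)-\bar C(a)|>\zeta$ for some offer $a$. A test of $a$ then loses $(b(a)-\bar C(a))^2/(2\beta)$ in expectation relative to the bid $\bar C(a)$. There are at most $2mT$ offers, and $n\le m$. Whatever the others bid,
$$u^*-u\ge\frac1{T^2}\cdot\frac1{2mT}\cdot\frac{\zeta^2}{2\beta}\ge\frac B{5m^3T^5}>\chi.$$
Thus $\Gamma>\chi$ in this epoch. Summing Eq. (6) over epochs shows that the strategy is strictly worse than honest play against all opponents. It is therefore not admissible.

**Part (c).** Given the schedule, a provider's utility depends only on its own tiers and rewards. It faces a finite-horizon control problem with finitely many actions, and this problem has a policy that is optimal against all opponents. An undominated strategy must attain the optimal value at almost every schedule. Otherwise, keeping its bids and switching to that policy would dominate it. In particular, an admissible strategy does at least as well as honest tier choices, conditionally on almost every schedule.

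Fix such a schedule without tests. By part (b), every assigned offer satisfies
$$\bar C(a_k)\le b(a_k)+\zeta\le w_k+\zeta\le B+\zeta<\beta.$$
Hence $C(a_k)=\bar C(a_k)$, and
$$Q:=\tau\sum_k\big(w_k-C(a_k)\big)\ge-\zeta T\ge-B.$$
It follows that $D+Q-\min\{A,D/2\}\ge D/4$. As in part (a), Eqs. (4) and (5) give
$$\mathbb EU\le D+Q-\mathbb E\min\{A,D/2\}+H\nu.$$
Honest tier choices earn at least $D+Q$. Summing over epochs shows that $\mathbb E\min\{A,D/2\}\le\chi$ in every epoch, and so $\Pr[A>D/2]\le\chi/B$.

If $A\le D/2$ and $Y\le D/4$, Eq. (3) bounds the fines by the wages plus $B+3D/4$. The complementary event has probability at most $\chi/B+\nu$. Fines never exceed $H$, so this event adds at most $B$ to their expectation. Since $2B\le D/4$, the claim follows. □

### A.4 Proof of Theorem 3

**Budget feasibility.** Step 5 enforces the per-round limit. An epoch creates debts of at most $\beta N\tau+nD=(1+\varepsilon/2)BN\tau$.

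Suppose some debt remains after round $T$. Consider the last epoch whose debts arrive when nothing else is owed, and let $r$ rounds remain at its start. From its end onward, the platform pays at the full rate for at least $(1-\gamma)r$ rounds. The debts from this and all later epochs total at most
$$(1+\varepsilon/2)Br\le(1+\varepsilon)(1-\gamma)Br.$$
They are therefore all paid, a contradiction.

**Promised value.** Suppose $\mu(\theta)\ge q-1/T$ and tier $\theta$ is used throughout a block. By Hoeffding's inequality, a fine occurs with probability at most $e^{-2\lambda}\le\nu$. The fine is at most $\Lambda\tau$. Hence $C\le c^*+\Lambda\nu\le c^*+\zeta$.

By Lemma 1(b), all bids are at most $c^*+2\zeta$. A test occurs somewhere with probability at most $1/T$, which costs at most $\ell$ in expected value. Condition on there being no test. Each block's promised value then has expectation at least $\mathrm{Val}(\mathcal M)$.

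**Delivered value.** Fix the schedule and a block with team $S$ and promises $q$. Let $s_i$ be member $i$'s total reward, and let $\mu_t$ be the means of the tiers chosen in round $t$. Convexity, followed by monotonicity and the Lipschitz bound, gives
$$\mathbb E\sum_tv(S;\mu_t)\ \ge\ \tau\,v(S;\mathbb Es/\tau)\ \ge\ \tau\,v(S;q)-\sum_{i\in S}(\tau q_i-\mathbb Es_i)^+ .$$
Each subtracted term is at most $\sigma+\mathbb E[\text{fine of }i]/\Lambda$. By Lemma 1(c), the expected fines of all providers in an epoch total at most $BN\tau+nD\le2BN\tau$. An epoch that starts with $r$ rounds remaining therefore loses at most
$$N\ell\sigma+2N\sqrt\tau\le4\ell N\sqrt{\tau\lambda}\le4\ell\sqrt{\lambda N\gamma r}.$$

Each epoch uses at least $\gamma r/2$ rounds, so the values of $\sqrt r$ sum to at most $4\sqrt T/\gamma$. The idle rounds at the end lose at most $\ell\min\{T,N/\gamma\}\le\ell\sqrt{NT/\gamma}$. The total loss is $O(\ell\sqrt{\lambda NT/\gamma})$. Substituting $N$, $\gamma$ and $\lambda$ gives the stated bound. □

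### A.5 Proof of Theorem 4

Let $\Delta=1/(64\sqrt T)$. Each provider has a free tier with Bernoulli$(1/2)$ rewards and a tier of cost $B/2$ with Bernoulli$(1/2+\Delta)$ rewards. At the given profile, let $N_i$ be the expected number of rounds in which $i$ uses the costly tier. Let $y_i$ be its expected payment.

Consider the deviation in which $i$ follows its strategy but secretly replaces every costly tier by the free one. Let $y_i'$ be its expected payment then. The hypothesis gives
$$y_i-y_i'\ge\frac{BN_i}2-\frac{BT}{8n}.$$

Let $f$ and $f'$ be the densities of the two transcripts, including $i$'s intended choices. The chain rule gives $\mathrm{KL}(f\|f')\le4\Delta^2N_i$. Also $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f\|f')$. The payment $P$ to $i$ lies in $[0,2BT]$. If $y_i'\le y_i$, Cauchy–Schwarz yields
$$y_i-y_i'=\int P\,(\sqrt f+\sqrt{f'})(\sqrt f-\sqrt{f'})\le\sqrt{8BTy_i}\,\sqrt{4\Delta^2N_i}.$$
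The same upper bound is trivial if $y_i'>y_i$.

Now sum over $i$, using $\sum_iy_i\le2BT$, $\sum_iN_i\le T$ and Cauchy–Schwarz again:
$$\frac B2\sum_iN_i-\frac{BT}8\le8\Delta BT^{3/2}=\frac{BT}8.$$
Thus $\sum_iN_i\le T/2$, and the loss is at least $\Delta T/2=\sqrt T/128$. □

### A.6 Proof of Theorem 5

Set $\varepsilon=\omega/2$ and $B_0=B/(1+\varepsilon)$. Run SURETY with base budget $B_0$, using BONUS for part (a) and BONUS-C for part (b). We may assume $T\ge4/\omega$, since otherwise the bounds are trivial.

Let $b\le c^*+2\zeta$. Suppose a team from $R$ has tiers $\theta_i$ with total cost at most $\rho B$ and value at least $V$. The promises $q_i=\lceil T\mu(\theta_i)\rceil/T$ have value at least $V$. Their total bid is at most
$$\rho B+2B/T\le(\rho+\omega/2)B\le(1-p)B_0.$$
Hence $\mathrm{OPT}_b(R,(1-p)B_0)\ge\mathrm{OPT}(R,\rho B)$ for every $R$. Theorems 1 and 2 now bound $\mathrm{Val}(\mathcal M)$ from below, and Theorem 3 completes the proof. □

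### A.7 Proof of Theorem 6

**The market.** Choose an integer $a\ge6/(\rho\eta)$ large enough that $a'=\lceil(1-p)a\rceil+1$ is less than $a$. For an integer $\ell$ chosen below, put
$$d=a\ell,\qquad h=a'\ell,\qquad \alpha=\rho B/h,\qquad K=\lceil p^{-\ell}\ln(1/\delta)\rceil.$$

There are $K$ disjoint pipelines of $\ell$ providers each, with the pipeline value of Section 2. Each provider has one role and two tiers. The idle tier is free and always gives reward 0. The working tier always gives reward 1 and costs $\alpha z_i$, where $z_i\in\{0,\dots,h\}$ is private. Rewards thus reveal the tier.

Use the cost profiles in which every pipeline has $|z|:=\sum_iz_i\le h$. Each pipeline then costs at most $\rho B$. The set $R_p$ contains a whole pipeline with probability $1-(1-p^\ell)^K\ge1-\delta$.

**A distribution on costs.** Define weights on $\{z\in\mathbb Z_{\ge0}^\ell:|z|\le h\}$ by $\psi(0)=1$ and
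$$(d-|z|)\,\psi(z)=\sum_{i=1}^\ell\sum_{s=1}^{z_i}\psi(z-se_i)\qquad(z\ne0).\tag{7}$$
Let $\Psi_t=\sum_{|z|\le t}\psi(z)$. Each pair $(z',i)$ with $|z'|<t$ determines exactly one point $z'+se_i$ at level $t$. Summing Eq. (7) over that level gives $(d-t)(\Psi_t-\Psi_{t-1})=\ell\,\Psi_{t-1}$. Therefore
$$\Psi_h=\prod_{t=1}^h\frac{d-t+\ell}{d-t}=\prod_{j=0}^{\ell-1}\frac{d+j}{d-h+j}\ge\Big(\frac{a+1}{a-a'+1}\Big)^\ell\ge p^{-\ell}\Big(1+\frac1a\Big)^\ell.$$
Choose $\ell$ so that $K/\Psi_h\le\eta/3$. Draw the pipelines' cost vectors independently from $\psi/\Psi_h$. The market is now fixed and does not depend on $T$.

**Strategies.** We select a strategy for each type of each provider so that two properties hold against all opponents:

- Every type earns at least $-o(T)$.
- Type $z_i<h$ gains at most $o(T)$ by copying the strategy of type $z_i+1$.

In case (i), the given strategies qualify, because always using the idle tier earns at least zero.

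In case (ii), we use a chain of dominations, as in Yamashita (2015). In a finite game, every strategy is either undominated or dominated by an undominated one. Give type $h$ an undominated strategy that is always at least as good as some fixed strategy that never works. Then, in decreasing order, give type $z_i$ an undominated strategy that is always at least as good for it as the strategy of type $z_i+1$.

**Payments.** Fix one pipeline and average over the costs of the others. Let $x(z)\le T$ be the expected number of rounds in which this pipeline is hired and all its members work.

A member who copies the next type saves $\alpha$, relative to that type, in each round it works. Iterating up to type $h$ shows that member $i$'s utility at $z$ is at least
$$\alpha\sum_{s=1}^{h-z_i}x(z+se_i)-o(T).$$
Adding the members' costs, the pipeline's expected payment satisfies
$$P(z)\ge\alpha\Big(|z|\,x(z)+\sum_{i=1}^\ell\sum_{s=1}^{h-|z|}x(z+se_i)\Big)-o(T).$$

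Multiply by $\psi(z)$ and sum over $z$. By Eq. (7), each $x(z)$ with $z\ne0$ receives the coefficient $\alpha d\,\psi(z)$. Hence
$$\mathbb EP\ge\alpha d\,\big(\mathbb Ex-T/\Psi_h\big)-o(T).$$

Sum this over the $K$ pipelines. Their expected payments total at most $BT$, and their values of $\mathbb Ex$ add up to the expected total value. That value, divided by $T$, is therefore at most
$$\frac B{\alpha d}+\frac K{\Psi_h}+o(1)\le\frac{1-p+2/a}{\rho}+\frac\eta3+o(1)\le\frac{1-p}\rho+\eta$$
for all large $T$. Some cost profile in the support does no better than this average. □
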